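\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Continuity bounds for capacities of quantum channels depending on the rank of the perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the input and output dimensions in continuity bounds for channel capacities can be replaced by the rank $r$ of the linear map $\Phi-\Psi$. The Holevo, classical, entanglement-assisted, quantum and private capacities (defined in infinite dimensions by their entropic expressions) change by at most $\eps\log r$ plus a vanishing function of $\eps=\frac12\|\Phi-\Psi\|_\diamond$ alone. For $\eps\le\frac12$ the main term is tight for each of them.

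For a perturbation of arbitrary rank the main term becomes $\mu=\sum_k a_k/k$, where the $a_k$ are suitably defined approximation numbers of $\Phi-\Psi$ in the diamond norm, and an extra term $O(\sqrt{\eps\mu})$ appears. This main term is tight for every prescribed nonincreasing majorant of the $a_k$ not exceeding $\frac12$.

Both results follow from new bounds for the conditional mutual information. The bound depending on the operator Schmidt rank $r\geq2$ of the difference of two states is optimal to within $7\eps$.
\end{abstract}

\section{Introduction and preliminaries}

The capacities of a quantum channel obey two families of dimension-dependent continuity bounds. Those of Leung and Smith \cite{LS}, refined in \cite{Sh15}, involve the output dimension $d_B$. Those of Shirokov \cite{Sh16} involve the input dimension $d_A$. The two families use different metrics, yet for the quantum capacity their main terms have the same form: twice the distance times the logarithm of a dimension. It is natural to ask whether a single parameter stands behind both.

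We show that there is such a parameter, and that it belongs to the \emph{difference} of the channels. It is the rank $r$ of the linear map $\Phi-\Psi$, i.e.\ the dimension of its range. Always $r\le\min\{d_A^2,d_B^2\}$, but $r$ can be small when both dimensions are infinite. Put
$$
\eps=\tfrac12\|\Phi-\Psi\|_\diamond,\qquad g(x)=(1+x)\log(1+x)-x\log x .
$$
We prove that
\begin{equation}\label{main1}
|C_*(\Phi)-C_*(\Psi)|\le \eps\log(25mr)+2m\,g(\eps),
\end{equation}
where $m=1$ if $C_*$ is the Holevo, classical, entanglement-assisted or quantum capacity, and $m=2$ if $C_*$ is the private capacity. In infinite dimensions the capacities are understood as the entropic expressions recalled in Section 4.

Next we drop the assumption of finite rank. Let $a_k$ be half the diamond-norm distance from $\Phi-\Psi$ to the Hermitian-preserving trace-annihilating maps of rank less than $k$. Then
\begin{equation}\label{main2}
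|C_*(\Phi)-C_*(\Psi)|\le \mu+18m\sqrt{\eps\mu}+2m\,g(\eps),\qquad \mu=\sum_{k\ge1}\frac{a_k}{k}.
\end{equation}
The series has the form of the norm in Macaev's operator ideal \cite{Ma}. For every nonincreasing sequence $c_k\in[0,\frac12]$, the supremum of the change of capacity under the conditions $a_k\le c_k$ is at least $\sum_k c_k/k-3c_1$. So the main terms of (\ref{main1}) and (\ref{main2}) are tight for all five capacities, and these conditions limit the change of capacity if and only if $\sum_k c_k/k<+\infty$.

Bounds (\ref{main1}) and (\ref{main2}) also improve main terms in the usual settings. The bounds of \cite{Sh16} for the classical, quantum and private capacities have main terms $2\beta\log d_A$, $2\beta\log d_A$ and $4\beta\log d_A$. Here $\beta\ge\eps$ is the Bures distance, which can be of order $\sqrt\eps$. By (\ref{main1}) all three can be replaced by $2\eps\log d_A$. Diamond-norm bounds depending on $d_A$ were obtained earlier for the entanglement-assisted capacity \cite{Sh15,BCKLZ} and for the unregularized private capacity \cite{Sh23}. Similarly, for channels whose input is an energy-constrained oscillator we obtain a diamond-norm counterpart of the Bures-distance bounds of \cite{Sh18}. We do not improve lower-order terms for perturbations of full rank. There the exactly optimal dimension bounds of \cite{ABD,BCKLZ,BLT} remain better for the quantities they cover.

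The proofs use the Alicki--Fannes--Winter method \cite{AF,W16}, the Leung--Smith telescoping argument in the form given in \cite{Sh15,Sh16}, and Frenkel's integral formula for the relative entropy \cite{Fr}. The idea of deriving continuity bounds from this formula is due to Berta, Lami and Tomamichel \cite{BLT}, who assume that one of the two states is dominated by a multiple of a reference state. In our situation only the difference of the states is dominated, and this does not pass to its positive part (see Remark \ref{fail}). Our main step is to apply the Alicki--Fannes--Winter method separately to pieces of Frenkel's integral, with a different low-rank approximation on each piece.

\medskip

All Hilbert spaces are separable and all logarithms are natural. We write $\fT(\cH)$ for the trace class and $\fS(\cH)$ for the set of states. The positive and negative parts of a Hermitian operator $X$ are $[X]_\pm$. A subscript naming a subsystem denotes a marginal. The entropy, the relative entropy and the binary entropy are $H(\rho)$, $H(\rho\|\sigma)$ and $h_2$. The function $g(x)=(1+x)h_2(\frac{x}{1+x})$ is increasing and concave.

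We use the conditional mutual information $I(A\!:\!B|C)\in[0,+\infty]$ as extended to infinite dimensions in \cite[Th.~2]{CMI}; see also \cite[Sect.~1]{Sh16}. It is symmetric in $A$ and $B$, lower semicontinuous, and nonincreasing under channels acting on $A$. It satisfies the chain rule
\begin{equation}\label{chain}
I(AA'\!:\!B|C)=I(A'\!:\!B|C)+I(A\!:\!B|A'C),
\end{equation}
and $I(A\!:\!B|C)=I(A\!:\!B|D)$ for pure states of $ABCD$ (duality). It is continuous if $A$ is finite-dimensional \cite[Pr.~1]{Sh16}. For quantities that may equal $+\infty$, the inequality $|x-y|\le c$ means that $x\le y+c$ and $y\le x+c$.

Call a real function $f$ on states \emph{$m$-affine} if
$$
|\lambda f(\omega)+(1-\lambda)f(\omega')-f(\lambda\omega+(1-\lambda)\omega')|\le m\,h_2(\lambda)
$$
for all states $\omega,\omega'$ and all $\lambda\in[0,1]$. Equivalently,
\begin{equation}\label{aff}
\left|f(\omega)+xf(\omega')-(1+x)f\!\left(\frac{\omega+x\omega'}{1+x}\right)\right|\le m\,g(x),\qquad x\ge0 .
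\end{equation}
In finite dimensions the conditional mutual information is $1$-affine \cite{Sh15}.

For a state $\omega$ and a faithful state $\pi$ of a finite-dimensional system, Frenkel's formula \cite{Fr}, in the form given in \cite{Je,HT}, reads
$$
H(\omega\|\pi)=\int_1^\infty\left(t^{-1}\Tr[\omega-t\pi]_++t^{-2}\,\Tr[\pi-t\omega]_+\right)dt .
$$
Substituting $1/t$ for $t$ in the second term, we get
\begin{equation}\label{frenkel}
H(\omega\|\pi)=\int_0^\infty e_t(\omega\|\pi)\,\frac{dt}{t},\qquad e_t(\omega\|\pi)\doteq\Tr[\omega-t\pi]_+-[1-t]_+ .
\end{equation}
Since $\Tr[X]_+=\max_{0\le P\le I}\Tr PX$, the quantity $e_t(\omega\|\pi)$ is convex in $\omega$, does not increase under partial traces, and lies in $[0,\min\{t,1\}]$.

The \emph{operator Schmidt rank} $\SR(X)$ of $X\in\fT(\cH_{AR})$ is the least number of terms in a representation $X=\sum_iX_i\otimes Y_i$ with $X_i\in\fT(\cH_A)$ and $Y_i\in\fT(\cH_R)$. It equals $+\infty$ if there is no finite representation. For states $\rho,\sigma$ of $AR$ define the \emph{approximation numbers}
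$$
a_k(\rho,\sigma)=\inf\left\{\tfrac12\|\rho-\sigma-X\|_1:\ X=X^*,\ \Tr X=0,\ \SR(X)<k\right\},\quad k\ge1,
$$
and put $\mu(\rho,\sigma)=\sum_k a_k(\rho,\sigma)/k$. Note that $\frac12\|\rho-\sigma\|_1=a_1(\rho,\sigma)\le\mu(\rho,\sigma)$.

The rank enters our arguments only through the following lemma.

\begin{lemma}\label{dom}
Let $A$ and $R$ be finite-dimensional, and let $X$ be a Hermitian operator on $\cH_{AR}$ with $\SR(X)\le r$. Then there is a state $\tau$ of $A$ such that
$$
\pm X\le r\,\tau\otimes Z,\qquad\text{where } Z=\Tr_A|X| .
$$
\end{lemma}

\emph{Proof.} Assume that $X\ne0$. The operators $\Tr_R\,X(I\otimes M)$ with $M=M^*$ form a real space $L$ of Hermitian operators, of dimension $s\le r$. Equip $L$ with the trace norm. By Auerbach's lemma \cite[Pr.~1.c.3]{LT}, $L$ has a basis $X_1,\dots,X_s$ of unit vectors whose coordinate functionals have norm one. By the Hahn--Banach theorem these functionals have the form $\Tr\, M_i(\cdot)$, where $M_i=M_i^*$ and $\|M_i\|\le1$. Hence
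$$
X=\sum_{i=1}^sX_i\otimes Y_i,\qquad Y_i=\Tr_A(M_i\otimes I)X .
$$
For every $W\ge0$ we have $\pm\Tr_A(M_i\otimes I)W\le\Tr_AW$. Taking $W=[X]_+$ and $W=[X]_-$, we obtain $\pm Y_i\le Z$. Therefore
$$
|X_i|\otimes Z\mp X_i\otimes Y_i=[X_i]_+\otimes(Z\mp Y_i)+[X_i]_-\otimes(Z\pm Y_i)\ge0 .
$$
It remains to sum over $i$ and to take $\tau=s^{-1}\sum_i|X_i|$. $\square$

\section{Continuity bounds for $I(A\!:\!B|C)$ depending on the difference of states}

To cover the private capacity we treat a slightly more general function. Let $R=R_1\dots R_{2m}$, write $R^i=R_1\dots R_i$, and put
\begin{equation}\label{F}
F_m(A\!:\!R)_\omega=\sum_{l=1}^m I(A\!:\!R_{2l}|R^{2l-1})_\omega .
\end{equation}
For $m=1$, $R_1=C$ and $R_2=B$ this is $I(A\!:\!B|C)_\omega$. In this section we abbreviate (\ref{F}) to $F(\omega)$, and Schmidt ranks refer to the partition $A|R$.

\subsection{An integral approximation of $F$}

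In this subsection all systems are finite-dimensional. Then $F$ is $m$-affine and
$$
F(\omega)=\sum_{i=1}^{2m}(-1)^iI(A\!:\!R^i)_\omega .
$$
Fix faithful states $\tau$ of $A$ and $\kappa$ of $R$, and let $\pi=\tau\otimes\kappa$. For $t>0$ and an interval $J\subseteq(0,\infty)$ put
$$
f_t(\omega)=\sum_{i=1}^{2m}(-1)^ie_t(\omega_{AR^i}\|\pi_{AR^i}),\qquad G_J(\omega)=\int_Jf_t(\omega)\,\frac{dt}t,\qquad G=G_{(0,\infty)} .
$$

\begin{lemma}\label{win}
Let $\omega$ and $\omega'$ be states of $AR$.

\textup{a)} $0\le f_t(\omega)\le\min\{t,1\}$ and $0\le G(\omega)-F(\omega)\le H(\omega_R\|\kappa)$.

\textup{b)} If $\pm(\omega-\omega')\le K\pi$, then $\int_0^\infty[f_t(\omega)-f_t(\omega')]_+\,dt\le2mK$.

\textup{c)} The function $G_J$ is $m$-affine for every interval $J$.
\end{lemma}

\emph{Proof.} a) If $0\le x_1\le\dots\le x_{2m}$, then $0\le\sum_i(-1)^ix_i\le x_{2m}$. With $x_i=e_t(\omega_{AR^i}\|\pi_{AR^i})$ this gives the first claim. Next,
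$$
H(\omega_{AR^i}\|\pi_{AR^i})=I(A\!:\!R^i)_\omega+H(\omega_A\|\tau)+H(\omega_{R^i}\|\kappa_{R^i}).
$$
So (\ref{frenkel}) gives $G(\omega)-F(\omega)=\sum_i(-1)^iH(\omega_{R^i}\|\kappa_{R^i})$, and the same observation gives the second claim.

b) Fix $i$ and put $u(t)=\Tr[\omega_{AR^i}-t\pi_{AR^i}]_+$. Define $v(t)$ in the same way from $\omega'$. The function $u$ is nonincreasing, is at most $1$, and vanishes for large $t$. The hypothesis implies $u(t+K)\le v(t)$. Hence
$$
\int_0^\infty[u(t)-v(t)]_+\,dt\le\int_0^\infty(u(t)-u(t+K))\,dt=\int_0^Ku(t)\,dt\le K .
$$
The same holds with $u$ and $v$ exchanged. The difference $f_t(\omega)-f_t(\omega')$ is a sum of $2m$ terms of the form $\pm(u(t)-v(t))$, so the claim follows.

c) Let $\bar\omega=\lambda\omega+(1-\lambda)\omega'$. For each $i$ the function
$$
t\mapsto\lambda e_t(\omega_{AR^i}\|\pi_{AR^i})+(1-\lambda)e_t(\omega'_{AR^i}\|\pi_{AR^i})-e_t(\bar\omega_{AR^i}\|\pi_{AR^i})
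$$
is nonnegative by convexity. By (\ref{frenkel}) its integral against $dt/t$ over $(0,\infty)$ equals
$$
H(\bar\omega_{AR^i})-\lambda H(\omega_{AR^i})-(1-\lambda)H(\omega'_{AR^i})\le h_2(\lambda).
$$
So its integral over $J$ lies in $[0,h_2(\lambda)]$. In $\lambda G_J(\omega)+(1-\lambda)G_J(\omega')-G_J(\bar\omega)$, exactly $m$ of these integrals occur with each sign. $\square$

\subsection{Differences of finite Schmidt rank}

\begin{proposition}\label{P1}
Let $\rho$ and $\sigma$ be states of arbitrary systems $AR$ such that $\SR(\rho-\sigma)\le r$, where $1\le r<+\infty$. Then
\begin{equation}\label{B1}
|F(\rho)-F(\sigma)|\le\eps\log(25mr)+2m\,g(\eps),\qquad \eps=\tfrac12\|\rho-\sigma\|_1 .
\end{equation}
In particular,
\begin{equation}\label{B1+}
|I(A\!:\!B|C)_\rho-I(A\!:\!B|C)_\sigma|\le\eps\log(25r)+2g(\eps).
\end{equation}
For all $r\ge2$ and $\eps\in(0,1]$ the right side of \textup{(\ref{B1+})} exceeds the best possible bound by less than $7\eps$, even for trivial $C$.
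\end{proposition}

\emph{Proof.} We first reduce to finite dimensions. For each of the systems $A,R_1,\dots,R_{2m}$ consider the truncation channels
$$
\omega\mapsto P_N\omega P_N+[\Tr(I-P_N)\omega]\,|1\rangle\langle1|,
$$
where $P_N$ projects onto the first $N$ vectors of an orthonormal basis. Applying such channels to $\rho$ and $\sigma$ increases none of $\eps$, $\SR(\rho-\sigma)$ and $a_k(\rho,\sigma)$. If $A$ is truncated and the truncations of $R_1,\dots,R_{2m}$ are removed by letting $N\to\infty$, then $F$ converges by continuity. If the truncation of $A$ is then removed, $F$ converges by lower semicontinuity and monotonicity. So we may assume that all systems are finite-dimensional.

Let $\eps>0$ and $\theta_\pm=\eps^{-1}[\rho-\sigma]_\pm$. Then $\rho+\eps\theta_-=\sigma+\eps\theta_+$. As in \cite{W16}, two applications of (\ref{aff}) give
\begin{equation}\label{AFW}
F(\rho)-F(\sigma)\le\eps\,[F(\theta_+)-F(\theta_-)]+2m\,g(\eps).
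\end{equation}
By Lemma \ref{win}a, for any choice of faithful $\tau$ and $\kappa$,
\begin{equation}\label{FG}
F(\theta_+)-F(\theta_-)\le G(\theta_+)-G(\theta_-)+H([\theta_-]_R\|\kappa).
\end{equation}

Take $\kappa=\frac12[\theta_++\theta_-]_R$, and let $\tau$ be given by Lemma \ref{dom} for $X=\theta_+-\theta_-$. Then
$$
\pm(\theta_+-\theta_-)\le2r\pi,\qquad H([\theta_-]_R\|\kappa)\le\log2 .
$$
We may treat $\tau$ and $\kappa$ as faithful. Indeed, mixing each of them with a faithful state of weight $s$ changes these constants to $2r(1-s)^{-2}$ and $\log\frac2{1-s}$, and we can let $s\to0$ in the final estimate.

Put $\varphi(t)=[f_t(\theta_+)-f_t(\theta_-)]_+$. By Lemma \ref{win} we have $\varphi(t)\le\min\{t,1\}$ and $\int_0^\infty\varphi(t)\,dt\le4mr$. With $T=4mr+\frac12$ we obtain
$$
G(\theta_+)-G(\theta_-)\le\int_0^T\min\{t,1\}\left(\frac1t-\frac1T\right)dt+\frac1T\int_0^\infty\varphi(t)\,dt\le1+\log T .
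$$
By (\ref{FG}),
$$
F(\theta_+)-F(\theta_-)\le\log(e(8mr+1))\le\log(25mr).
$$
This, (\ref{AFW}) and the symmetry between $\rho$ and $\sigma$ prove (\ref{B1}).

To prove the last assertion, for a finite set $S$ of indices put
$$
\gamma_S=|S|^{-1}\sum_{i\in S}|ii\rangle\langle ii|,\qquad \nu_S=|S|^{-2}\sum_{i,j\in S}|ij\rangle\langle ij| .
$$
Take disjoint sets $S$ and $S'$ of sizes $N$ and $r-1$, and let
$$
\rho=(1-\eps)\gamma_S+\eps\gamma_{S'},\qquad\sigma=(1-\eps)\gamma_S+\eps\nu_S .
$$
Then $\frac12\|\rho-\sigma\|_1=\eps$ and $\SR(\rho-\sigma)=r$. With $\eps'=\eps(1-1/N)$ we have
\begin{align*}
I(A\!:\!B)_\rho&=(1-\eps)\log N+\eps\log(r-1)+h_2(\eps),\\
I(A\!:\!B)_\sigma&=\log N-\eps'\log(N-1)-h_2(\eps').
\end{align*}
As $N\to\infty$ the difference tends to $\eps\log(r-1)+2h_2(\eps)$. Since $g(\eps)-h_2(\eps)\le\eps\log4$, this limit is within $\eps\log800<7\eps$ of the right side of (\ref{B1+}). $\square$

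\begin{remark}\label{fail}
The usual way to continue from (\ref{AFW}) is to discard $F(\theta_-)$ and to bound $F(\theta_+)$. This cannot give (\ref{B1+}). Let $|\Omega\rangle=d^{-1/2}\sum_{i=1}^d|ii\rangle$, $S=\{d+1,\dots,2d\}$ and
$$
|\phi\rangle=\frac{|00\rangle+\sqrt2\,|\Omega\rangle}{\sqrt3},\qquad|\phi'\rangle=\frac{\sqrt2\,|00\rangle-|\Omega\rangle}{\sqrt3}.
$$
The states $\theta_+=\frac12|\phi\rangle\langle\phi|+\frac12\gamma_S$ and $\theta_-=|\phi'\rangle\langle\phi'|$ are orthogonal. The term $|\Omega\rangle\langle\Omega|$ cancels in their difference, so $\SR(\theta_+-\theta_-)=3d+1$. But $I(A\!:\!B)_{\theta_+}=\frac76\log d+O(1)$.
\end{remark}

\begin{remark}
Let $\rho$ and $\sigma$ be matrix product density operators of bond dimension $D$ on an open chain, and let $A$ be an initial segment. Then (\ref{B1+}) holds with $r=2D$, whatever the length of the chain. Lemma \ref{dom} applied to a state also gives $I(A\!:\!R)_\rho\le H(\rho\|\tau\otimes\rho_R)\le\log\SR(\rho)$. Thus the mutual information of such an operator is bounded in terms of its bond dimension alone, a point mentioned as unsettled in \cite{SCTS}. For $\rho=MM^*$ a bound in terms of $\SR(M)$ is given in \cite{AFJ}.
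\end{remark}

\subsection{Differences of arbitrary Schmidt rank}

\begin{proposition}\label{P2}
Let $\rho$ and $\sigma$ be states of arbitrary systems $AR$ such that $\mu=\mu(\rho,\sigma)<+\infty$. Then
\begin{equation}\label{B2}
|F(\rho)-F(\sigma)|\le\mu+18m\sqrt{\eps\mu}+2m\,g(\eps),\qquad\eps=\tfrac12\|\rho-\sigma\|_1 .
\end{equation}
\end{proposition}

\emph{Proof.} As in the previous proof, we may assume that all systems are finite-dimensional and that $\eps>0$. The infima defining the approximation numbers are then attained. With $\theta_\pm$ as before, put
$$
b_k=a_k(\theta_+,\theta_-)=a_k(\rho,\sigma)/\eps,\qquad M=\sum_kb_k/k=\mu/\eps\ge1 .
$$
By (\ref{AFW}) and symmetry it suffices to show that
\begin{equation}\label{goal}
F(\theta_+)-F(\theta_-)\le M+18m\sqrt M .
\end{equation}

\emph{Step 1: the reference state.} Put
$$
N=\tfrac13\sqrt M,\qquad q=\frac N{N+1},\qquad w_j=q^{j-1}-q^j\quad(j\ge1),
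$$
so that $\sum_jw_j=1$. Let $k_j$ be the number of indices $k$ with $b_k>q^j$. The sequence $k_j$ is nondecreasing and bounded, and $k_1\ge1$. Since $b_{k_j+1}\le q^j$, there is a traceless Hermitian operator $X_j$ with
$$
\SR(X_j)\le k_j,\qquad x_j\doteq\tfrac12\|\theta_+-\theta_--X_j\|_1\le q^j .
$$
As $\|X_j\|_1\le4$, Lemma \ref{dom} gives states $\tau_j,\kappa_j$ such that $\pm X_j\le4k_j\,\tau_j\otimes\kappa_j$. Take any faithful states $\tau_0,\kappa_0$, and define $\pi=\tau\otimes\kappa$ by
$$
\tau=\frac12\Big(\tau_0+\sum_{j\ge1}w_j\tau_j\Big),\qquad\kappa=\frac13\Big(\kappa_0+[\theta_-]_R+\sum_{j\ge1}w_j\kappa_j\Big).
$$
Then
\begin{equation}\label{Kj}
H([\theta_-]_R\|\kappa)\le\log3,\qquad\pm X_j\le K_j\pi,\quad\text{where }K_j=24k_jw_j^{-2}.
\end{equation}
The numbers $t_j=2mK_j/w_j=48mk_jw_j^{-3}$ exceed $1$ and increase to $+\infty$.

\emph{Step 2: one interval.} Fix $j\ge1$ and let $J=[t_j,t_{j+1})$. Write $\theta_+-\theta_--X_j=x_j(\xi_+-\xi_-)$ with states $\xi_\pm$. The states
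$$
\omega=\frac{\theta_++x_j\xi_-}{1+x_j},\qquad\omega'=\frac{\theta_-+x_j\xi_+}{1+x_j}
$$
satisfy $\omega-\omega'=X_j/(1+x_j)$. So (\ref{Kj}) and Lemma \ref{win}b give
$$
(1+x_j)[G_J(\omega)-G_J(\omega')]\le2mK_j/t_j=w_j .
$$
By Lemma \ref{win}a, $G_J$ takes values in $[0,\log(t_{j+1}/t_j)]$. By Lemma \ref{win}c we may apply (\ref{aff}) to $G_J$ and to the above decompositions of $\omega$ and $\omega'$. This yields
\begin{align}
G_J(\theta_+)-G_J(\theta_-)&\le w_j+x_j[G_J(\xi_+)-G_J(\xi_-)]+2m\,g(x_j)\nonumber\\
&\le w_j+q^j\log(t_{j+1}/t_j)+2m\,g(q^j).\label{one}
\end{align}

\emph{Step 3: summation.} By Lemma \ref{win}a the interval $(0,t_1)$ contributes at most $1+\log t_1$ to $G(\theta_+)-G(\theta_-)$. Since $\log t_j=O(j)$, summation by parts gives
$$
\log t_1+\sum_{j\ge1}q^j\log(t_{j+1}/t_j)=\sum_{j\ge1}w_j\log t_j .
$$
Hence (\ref{FG}), (\ref{Kj}) and (\ref{one}) imply
\begin{equation}\label{sum}
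\begin{split}
F(\theta_+)-F(\theta_-)\le{}&2+\log(144m)+\sum_jw_j\log k_j\\
&-3\sum_jw_j\log w_j+2m\sum_jg(q^j).
\end{split}
\end{equation}
We estimate the three sums. First, since $\log k_j\le\sum_{k\le k_j}1/k$,
$$
\sum_jw_j\log k_j\le\sum_k\frac1k\sum_{j:\,q^j<b_k}w_j\le\sum_k\frac{b_k}{kq}=M+\frac MN .
$$
Second, $-\sum_jw_j\log w_j=g(N)\le N+1$. Third, $g(x)\le x\log(4/x)$ on $[0,1]$, while $\sum_jq^j=N$ and $\sum_jjq^j=N(N+1)$. Therefore
$$
\sum_jg(q^j)\le N\log4+N(N+1)\log(1+1/N)\le2.4N+1 .
$$
So the right side of (\ref{sum}) is at most
$$
M+\frac MN+(3+4.8m)N+5+2m+\log(144m)\le M+3\sqrt M+2.6m\sqrt M+12m .
$$
As $M\ge1$, this proves (\ref{goal}). $\square$

\section{Continuity bounds for the output conditional mutual information of $n$ copies of a channel}

We allow an energy constraint, since it costs nothing in the proof. Let $\hat H$ be a positive self-adjoint operator on $\cH_A$, and let $E$ exceed the infimum of its spectrum. The energy-constrained diamond norm \cite{ShE,W17} of a Hermitian-preserving map $\Lambda:\fT(\cH_A)\to\fT(\cH_B)$ is
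$$
\|\Lambda\|_\diamond^E=\sup\left\{\|\Lambda\otimes\id_R(\omega)\|_1:\ \omega\in\fS(\cH_{AR}),\ \Tr\hat H\omega_A\le E\right\},
$$
where $R$ is any system. The choice $\hat H=0$ gives the usual diamond norm, and we call it the \emph{unconstrained case}.

Let $\mathfrak L_k$ be the set of bounded Hermitian-preserving maps $\Lambda:\fT(\cH_A)\to\fT(\cH_B)$ of rank less than $k$ such that $\Tr\Lambda(\cdot)=0$. For channels $\Phi,\Psi:A\to B$ put
$$
a_k(\Phi,\Psi)=\inf_{\Lambda\in\mathfrak L_k}\tfrac12\|\Phi-\Psi-\Lambda\|^E_\diamond .
$$
In the rest of the paper $\Phi\neq\Psi$ and
\begin{equation}\label{par}
r=\rank(\Phi-\Psi),\qquad\eps=\tfrac12\|\Phi-\Psi\|_\diamond^E,\qquad\mu=\sum_{k\ge1}\frac{a_k(\Phi,\Psi)}k .
\end{equation}
We write
\begin{equation}\label{Delta}
\Delta_m(\Phi,\Psi)=\min\left\{\eps\log(25mr),\ \mu+18m\sqrt{\eps\mu}\right\}+2m\,g(\eps),
\end{equation}
where an entry containing an infinite $r$ or $\mu$ equals $+\infty$.

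\begin{proposition}\label{P3}
Let $\Phi$ and $\Psi$ be channels between arbitrary systems $A$ and $B$, and let $R=R_1\dots R_{2m}$. If $\rho$ is a state of $A^nR$ such that
\begin{equation}\label{en}
\sum_{j=1}^n\Tr\hat H\rho_{A_j}\le nE,
\end{equation}
then
$$
\left|F_m(B^n\!:\!R)_{\Phi^{\otimes n}\otimes\id_R(\rho)}-F_m(B^n\!:\!R)_{\Psi^{\otimes n}\otimes\id_R(\rho)}\right|\le n\,\Delta_m(\Phi,\Psi).
$$
In particular, for any systems $C$ and $D$ the quantity $I(B^n\!:\!D|C)$ changes by at most $n\Delta_1(\Phi,\Psi)$.
\end{proposition}

\emph{Proof.} Following \cite{LS}, put $\sigma_j=\Phi^{\otimes j}\otimes\Psi^{\otimes(n-j)}\otimes\id_R(\rho)$ for $j=0,\dots,n$. For $j\ge1$ let $B_j'$ be the collection of all outputs other than $B_j$. Then
$$
\sigma_j=\Phi\otimes\id(\omega_j),\qquad\sigma_{j-1}=\Psi\otimes\id(\omega_j),
$$
where $\omega_j$ is a state of $A_jB_j'R$ with marginal $\rho_{A_j}$. By the chain rule (\ref{chain}),
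\begin{equation}\label{split}
F_m(B^n\!:\!R)=F_m(B_j'\!:\!R)+F_m(B_j\!:\!\widetilde R),
\end{equation}
where $\widetilde R$ is obtained from $R$ by replacing $R_1$ with $B_j'R_1$. The first term on the right takes the same value at $\sigma_j$ and $\sigma_{j-1}$. We bound the change of the second term by Propositions \ref{P1} and \ref{P2}, applied to the partition $B_j|\widetilde R$.

A bounded map of rank $s$ has the form $\Lambda=\sum_{i=1}^s[\Tr M_i(\cdot)]\,Y_i$ with bounded $M_i$. Hence
$$
\Lambda\otimes\id(\omega_j)=\sum_{i=1}^sY_i\otimes\Tr_{A_j}(M_i\otimes I)\omega_j
$$
has Schmidt rank at most $s$. In particular $\SR(\sigma_j-\sigma_{j-1})\le r$. If $\Lambda\in\mathfrak L_k$, then this operator is also Hermitian and traceless, so
$$
\frac1n\sum_{j=1}^na_k(\sigma_j,\sigma_{j-1})\le\frac1{2n}\sum_{j=1}^n\|(\Phi-\Psi-\Lambda)\otimes\id(\omega_j)\|_1\le\tfrac12\|\Phi-\Psi-\Lambda\|_\diamond^E .
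$$
For the last inequality, embed the reference systems of the $\omega_j$ in a common one and use the input state $n^{-1}\sum_j\omega_j\otimes|j\rangle\langle j|$. Its energy is at most $E$ by (\ref{en}).

It follows that the averages over $j$ of $\frac12\|\sigma_j-\sigma_{j-1}\|_1$ and of $\mu(\sigma_j,\sigma_{j-1})$ are at most $\eps$ and $\mu$ respectively. The right sides of (\ref{B1}) and (\ref{B2}) are nondecreasing and jointly concave in $(\eps,\mu)$. So adding the bounds for the changes of (\ref{split}) over $j=1,\dots,n$ proves the claim. $\square$

\section{Continuity bounds for basic capacities depending on the rank of the perturbation}

For a finite ensemble $\{p_x,\rho_x\}$ let $\chi_\Phi(\{p_x,\rho_x\})$ be the Holevo quantity of $\{p_x,\Phi(\rho_x)\}$. It equals $I(B\!:\!X)$ in the state $\sum_xp_x\Phi(\rho_x)\otimes|x\rangle\langle x|$. For a state $\rho$ with purification $\hat\rho_{AR}$ let $I(\Phi,\rho)=I(B\!:\!R)_{\Phi\otimes\id_R(\hat\rho)}$. Let $\widehat\Phi:A\to\widehat B$ be a channel complementary to $\Phi$. Put
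\begin{align*}
\bar C(\Phi)&=\sup\chi_\Phi(\{p_x,\rho_x\}),\\
C_{\rm ea}(\Phi)&=\sup I(\Phi,\rho),\\
\bar Q(\Phi)&=\sup\,[I(\Phi,\rho)-H(\rho)],\\
\bar C_{\rm p}(\Phi)&=\sup\,[\chi_\Phi(\{p_x,\rho_x\})-\chi_{\widehat\Phi}(\{p_x,\rho_x\})].
\end{align*}
The suprema run over states $\rho$ of finite entropy with $\Tr\hat H\rho\le E$, and over finite ensembles whose average is such a state. For $\Phi^{\otimes n}$ the energy constraint is (\ref{en}). Let $C$, $Q$ and $C_{\rm p}$ be the regularizations of $\bar C$, $\bar Q$ and $\bar C_{\rm p}$; for example, $C(\Phi)=\lim_nn^{-1}\bar C(\Phi^{\otimes n})$.

The quantity $\bar C$ is the Holevo capacity. In the finite-dimensional unconstrained case, the coding theorems identify $C$, $C_{\rm ea}$, $Q$ and $C_{\rm p}$ with the classical, entanglement-assisted, quantum and private capacities \cite{Wilde}. In general we take the above expressions as definitions, as is done in \cite{Sh16} for infinite output dimension.

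\begin{proposition}\label{P4}
Let $\Phi$ and $\Psi$ be channels between arbitrary systems $A$ and $B$, with or without an energy constraint. Then, in the notation \textup{(\ref{par})} and \textup{(\ref{Delta})},
$$
|C_*(\Phi)-C_*(\Psi)|\le\Delta_m(\Phi,\Psi),
$$
where $m=1$ for $C_*=\bar C,\,C,\,C_{\rm ea},\,\bar Q,\,Q$, and $m=2$ for $C_*=\bar C_{\rm p},\,C_{\rm p}$.
\end{proposition}

\emph{Proof.} It suffices to show, for every $n$ and every admissible input, that the expression under the supremum changes by at most $n\Delta_m(\Phi,\Psi)$ when $\Phi^{\otimes n}$ is replaced by $\Psi^{\otimes n}$. For the first five quantities this expression is a mutual information between $B^n$ and a reference system, up to a finite term independent of the channel. So Proposition \ref{P3} applies with $m=1$ and trivial $R_1$.

For the private capacity, let $\{p_x,\rho_x\}$ be an admissible ensemble on $A^n$ with Holevo quantity $\chi$. Choose purifications $|\psi_x\rangle\in\cH_{A^nD}$ of the states $\rho_x$ and put
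$$
|\psi\rangle=\sum_x\sqrt{p_x}\,|\psi_x\rangle\otimes|x\rangle_X\otimes|x\rangle_{X'} .
$$
Apply a Stinespring isometry of $\Phi^{\otimes n}$ to obtain a pure state of $B^n\widehat B^nDXX'$. By duality and the chain rule,
$$
I(B^n\!:\!X'|XD)=I(B^n\!:\!X'|\widehat B^n)=I(B^n\widehat B^n\!:\!X')-I(\widehat B^n\!:\!X')=\chi-\chi_{\widehat\Phi^{\otimes n}} .
$$
All terms are finite because the ensemble is finite. Therefore
$$
\chi_{\Phi^{\otimes n}}-\chi_{\widehat\Phi^{\otimes n}}=I(B^n\!:\!X)+I(B^n\!:\!X'|XD)-\chi=F_2(B^n\!:\!R)-\chi,
$$
where $R_1$ is trivial, $R_2=X$, $R_3=D$ and $R_4=X'$. The same identity holds for $\Psi$, and Proposition \ref{P3} applies with $m=2$. $\square$

\medskip

The next proposition shows that both main terms are tight. Here $C_*$ is any of the seven quantities in Proposition \ref{P4}, $m$ is as in that proposition, and there is no energy constraint.

\begin{proposition}\label{P5}
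Let $\frac12\ge c_1\ge c_2\ge\dots\ge0$ and $\mu_c=\sum_kc_k/k$. Let $V$ be the supremum of $|C_*(\Phi)-C_*(\Psi)|$ over all pairs of finite-dimensional channels with $a_k(\Phi,\Psi)\le c_k$ for all $k$. Then
\begin{equation}\label{V}
\mu_c-3c_1\le V\le\mu_c+18m\sqrt{c_1\mu_c}+2m\,g(c_1).
\end{equation}
In particular, $V$ is finite if and only if $\mu_c$ is finite.

For every $\eps_0\le\frac12$ and $r_0\in\mathbb N$ there are finite-dimensional channels with $\frac12\|\Phi-\Psi\|_\diamond\le\eps_0$, $\rank(\Phi-\Psi)\le r_0$ and $C_*(\Phi)-C_*(\Psi)\ge\eps_0\log r_0-3\eps_0$.
\end{proposition}

\emph{Proof.} The upper bound follows from Proposition \ref{P4}. For the lower bound it suffices to consider sequences with $c_k=0$ for $k>4^N$, and then to let $N\to\infty$.

Let $A$ consist of $2N$ qubits, so that $d=\dim\cH_A=4^N$. For $j=1,\dots,N$ define a channel $T_j$ as follows. If $C_*$ is $\bar C$ or $C$, then $T_j$ measures the first $2j$ qubits in the computational basis and outputs only the result. In all other cases $T_j$ keeps the first $j$ qubits and discards the rest. In both cases $T_j$ has rank $4^j$. Put
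$$
D_j(\rho)=[\Tr\rho]\,T_j(I/d),\qquad p_j=c_{4^j}-c_{4^{j+1}},\qquad p=\sum_{j=1}^Np_j=c_4\le\tfrac12,
$$
and consider the channels with block-diagonal outputs
$$
\Phi=(1-p)\,\id\oplus\bigoplus_{j=1}^Np_jT_j,\qquad\Psi=(1-p)\,\id\oplus\bigoplus_{j=1}^Np_jD_j .
$$

For $0\le l\le N$ let $\Lambda_l$ be the part of $\Phi-\Psi$ formed by the blocks $j\le l$, so that $\Lambda_0=0$ and $\Lambda_N=\Phi-\Psi$. For $1\le j\le l$ the map $T_j-D_j$ is $T_l-D_l$ followed by a partial trace. The range of $T_l-D_l$ consists of traceless operators in the range of $T_l$. Hence $\Lambda_l\in\mathfrak L_{4^l}$, and for $4^l\le k<4^{l+1}$ we have
$$
a_k(\Phi,\Psi)\le\sum_{j>l}p_j=c_{4^{l+1}}\le c_k .
$$
For $k\ge4^N$ we have $a_k(\Phi,\Psi)=0$.

The channel $\Psi$ and the erasure channel with erasure probability $p$ can be obtained from each other by post-processing. So they have the same capacities, namely \cite{Wilde}
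$$
\bar C=C=(1-p)\log d,\qquad C_{\rm ea}=2(1-p)\log d,
$$
$$
\bar Q=Q=\bar C_{\rm p}=C_{\rm p}=(1-2p)\log d .
$$
Put $S=\sum_jp_j\log4^j$. For the measuring version of $\Phi$, the uniform ensemble of basis states has $\chi_\Phi=(1-p)\log d+S$. For the other version, $I(\Phi,I/d)=2(1-p)\log d+S$. We also have $\bar C_{\rm p}\ge\bar Q$, and regularization does not decrease any of the quantities. So in every case $C_*(\Phi)-C_*(\Psi)\ge S$. Finally,
$$
S=\log4\sum_{j\ge1}c_{4^j}\ge\sum_{j\ge1}\ \sum_{4^j<k\le4^{j+1}}\frac{c_k}k=\sum_{k>4}\frac{c_k}k\ge\mu_c-3c_1 .
$$
This proves (\ref{V}).

For the last assertion take $c_k=\eps_0$ for $k\le r_0$ and $c_k=0$ for $k>r_0$. Then $\mu_c\ge\eps_0\log r_0$. Also $p_j=0$ whenever $4^j>r_0$, so $\Phi-\Psi=\Lambda_l$ for some $l$ with $4^l\le r_0$. $\square$

\medskip

We finish with the two standard settings. The inequality $r\le\min\{d_A^2,d_B^2\}$ gives bounds in the input and in the output dimension at once.

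\begin{corollary}\label{C1}
Let $d=\min\{d_A,d_B\}<+\infty$ and $\eps=\frac12\|\Phi-\Psi\|_\diamond$. Then
$$
|C_*(\Phi)-C_*(\Psi)|\le2\eps\log d+\eps\log(25m)+2m\,g(\eps),
$$
with $C_*$ and $m$ as in Proposition \ref{P4}.
\end{corollary}

The second entry of the minimum in (\ref{Delta}) covers infinite-dimensional channels with an input energy constraint. No assumption on the output is needed.

\begin{corollary}\label{C2}
Let $A$ be an $\ell$-mode oscillator, $\hat H$ the total number operator and $E>0$. Let $\Phi\ne\Psi$ be channels from $A$ to an arbitrary system, and let $\eps=\frac12\|\Phi-\Psi\|_\diamond^E$. Then the energy-constrained quantities of Proposition \ref{P4} satisfy
$$
|C_*(\Phi)-C_*(\Psi)|\le\eps\big(L+18m\sqrt L\,\big)+2m\,g(\eps),
$$
where $L=1+2\ell\log(16+64E/\eps^2)$.
\end{corollary}

\emph{Proof.} For $s\in\mathbb N$ let $P_s$ project onto the states with fewer than $s$ quanta. Its rank is at most $s^\ell$, so the map $(\Phi-\Psi)(P_s\,\cdot\,P_s)$ belongs to $\mathfrak L_k$ for $k>s^{2\ell}$. If $\Tr\hat H\omega_A\le E$, then $\Tr(I-P_s)\omega_A\le E/s$. The gentle measurement lemma \cite{Wilde} then gives
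$$
\|\omega-(P_s\otimes I)\,\omega\,(P_s\otimes I)\|_1\le2\sqrt{E/s}.
$$
Hence $a_k(\Phi,\Psi)\le2\sqrt{E/s}$ for $k>s^{2\ell}$.

Take $s_0=\lceil4E/\eps^2\rceil$. The indices $k\le s_0^{2\ell}$ contribute at most $\eps(1+2\ell\log s_0)$ to $\mu$. For $j\ge0$, the indices with $(4^js_0)^{2\ell}<k\le(4^{j+1}s_0)^{2\ell}$ contribute at most $2^{-j}\eps\cdot2\ell\log4$. So $\mu\le\eps(1+2\ell\log(16s_0))\le\eps L$, and Proposition \ref{P4} applies. $\square$

\begin{remark}
We do not claim that the constants $25$ and $18$, or the order of the term $\sqrt{\eps\mu}$, are optimal. The tightness for the classical capacity in Proposition \ref{P5} concerns the rank. It does not imply that the coefficient $2$ of $\eps\log d$ in Corollary \ref{C1} is needed for that capacity.
\end{remark}

\end{document}
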